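\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An asymptotically sharp lower bound on the smoothing factor of exact Braess-Sarazin relaxation for two-dimensional Stokes-Darcy Brinkman problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Vanka-based Braess-Sarazin relaxation for the two-dimensional Stokes-Darcy Brinkman equations can be improved by changing its velocity stencils. The setting is local Fourier analysis of the marker and cell scheme, with a block-diagonal approximate inverse of the velocity block and an exact Schur complement solve. Let $r$ be the squared ratio of the meshsize to the physical parameter, and let $T_n$ be the Chebyshev polynomial. We show that stencils of radius $k$ cannot give a smoothing factor below $1/T_{k+1}(3+r)$. For each fixed $r\ge0$, we construct positive definite stencils that attain this bound up to a factor $1+o(1)$ as $k\to\infty$. The two velocity components must be given different stencils, since a common stencil cannot go below the exponentially larger value $1/T_{k+1}(2+r/2)$. We also give explicit nine-point stencils that outperform every common nine-point stencil for all $r$. In the Stokes limit their smoothing factor is at most $17/145\approx0.117$, compared with $0.280$ for the Vanka stencil and $0.1595$ for the best symmetric nine-point Laplacian smoother.
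\end{abstract}

\section{Introduction}

Viscous flow through a porous medium is commonly described by the Stokes-Darcy Brinkman equations
\begin{subequations}\label{eq:SDB}
\begin{align}
-\epsilon^2\Delta\boldsymbol{u}+\boldsymbol{u}+\nabla p&=\boldsymbol{f},\\
\nabla\cdot\boldsymbol{u}&=g,
\end{align}
\end{subequations}
which we consider in two dimensions. The parameter $\epsilon\in(0,1]$ moves the model between the Stokes and Darcy regimes. A multigrid solver for the discrete saddle-point system needs a relaxation scheme that smooths well in both.

Available schemes include Vanka relaxation \cite{vanka}, Uzawa-type relaxation \cite{gaspar} and Braess-Sarazin relaxation (BSR) \cite{braess}. BSR keeps the constraint blocks and approximates the inverse of the velocity block. For the marker and cell (MAC) discretization of the Stokes equations, local Fourier analysis (LFA) gives the smoothing factor $3/5$ for the Jacobi approximation \cite{hemac} and $1/3$ for a mass stencil \cite{hemass}. For \eqref{eq:SDB}, He \cite{he} extended the element-wise additive Vanka stencil of Greif and He \cite{greifhe} to the shifted Laplacian. With meshsize $h$, the resulting scheme (V-BSR) has the optimal smoothing factor
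\begin{equation}\label{eq:vbsr}
\frac{3r+14}{2r^2+21r+50}\le\frac7{25},\qquad r=\frac{h^2}{\epsilon^2}.
\end{equation}

These BSR schemes apply one scalar stencil to both velocity components, and they inherit the smoothing factor of that stencil. The obvious way to improve them is therefore to find a better sparse approximate inverse of the Laplacian, a question with its own literature \cite{bolten,heliuwang,tangwan}. The work closest to ours is that of He, Liu and Wang \cite{heliuwang}. They proved that the best symmetric nine-point stencil for the Laplacian has smoothing factor $(9+8\sqrt{10})/215\approx0.1595$.

We show that the scalar problem does not set the limit for BSR. As in the analysis of \cite{he}, we take a block-diagonal approximate inverse and solve the Schur complement system exactly, but we let the two diagonal blocks differ. Let $\mu_k(r)$ be the infimum of the smoothing factors obtainable with stencils of $(2k+1)\times(2k+1)$ points. Our main result is
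\[
\frac1{T_{k+1}(3+r)}\le\mu_k(r)\le\frac{1+o(1)}{T_{k+1}(3+r)}\qquad(k\to\infty,\ r\ge0\text{ fixed}),
\]
where the lower bound holds for every $k$. This is the optimal smoothing factor of the \emph{one-dimensional} shifted Laplacian. It is exponentially smaller than that of any two-dimensional scalar stencil of the same radius. A gain is already present for $k=1$. We give closed-form stencils with the sparsity of V-BSR that, for every $r$, outperform all common nine-point stencils and are within a factor $5/2$ of the lower bound.

We start from a fact about constraint preconditioners due to Keller, Gould and Wathen \cite{keller}: their nonunit eigenvalues depend only on the restriction of the velocity blocks to the kernel of the constraint. In two dimensions, this lets the errors of the two stencils cancel. To exploit the cancellation, we construct symbols for which it is exact and then approximate them by polynomials. The second step follows Bernstein's classical method; see \cite{bos,trefethen} for its multivariate forms.

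Section \ref{sec:disc} describes the discretization and the class of relaxation schemes. Section \ref{sec:LFA} contains the lower bounds and the constructions. Section \ref{sec:num} compares the resulting numbers with those of V-BSR, and Section \ref{sec:con} concludes.

\section{Discretization and relaxation}\label{sec:disc}

The MAC scheme places the velocity components $u$ and $v$ at the midpoints of the vertical and horizontal edges of a uniform grid, and the pressure at the cell centers. The discrete operator is
\[
\mathcal{K}=\begin{pmatrix}\mathcal{A}&\mathcal{B}^T\\ \mathcal{B}&0\end{pmatrix},\qquad
\mathcal{A}=\begin{pmatrix}L&0\\0&L\end{pmatrix},\qquad
L=\frac{\epsilon^2}{h^2}\begin{bmatrix}&-1&\\-1&4+r&-1\\&-1&\end{bmatrix},
\]
where $\mathcal{B}^T$ is the gradient formed from differences of adjacent pressures. We include the Stokes limit $r=0$.

One step of BSR computes from the residual $(r_{\boldsymbol u},r_p)$ the corrections
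\begin{equation}\label{eq:BSR}
(\mathcal{B}\mathcal{C}^{-1}\mathcal{B}^T)\,\delta p=\mathcal{B}\mathcal{C}^{-1}r_{\boldsymbol u}-r_p,\qquad
\delta\boldsymbol{u}=\mathcal{C}^{-1}(r_{\boldsymbol u}-\mathcal{B}^T\delta p),
\end{equation}
and adds $\omega(\delta\boldsymbol u,\delta p)$ to the iterate, with $\omega\in\mathbb{R}$. Its error operator is
\[
\mathcal{S}=I-\omega\mathcal{M}^{-1}\mathcal{K},\qquad
\mathcal{M}=\begin{pmatrix}\mathcal{C}&\mathcal{B}^T\\ \mathcal{B}&0\end{pmatrix}.
\]
Only $\mathcal{C}^{-1}$ occurs in \eqref{eq:BSR}, so we prescribe it directly and let \eqref{eq:BSR} define $\mathcal M^{-1}$. We take
\[
\mathcal{C}^{-1}=\begin{pmatrix}M_u&0\\0&M_v\end{pmatrix},
\]
where $M_u$ and $M_v$ are real stencils that may depend on $h$ and $\epsilon$. The pair $(M_u,M_v)$ has \emph{radius} $k\ge1$ if both stencils are supported in $\{-k,\dots,k\}^2$. V-BSR has $k=1$ and $M_u=M_v$.

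\section{Local Fourier analysis}\label{sec:LFA}

The symbol of a stencil $M=[s_{\boldsymbol\kappa}]$ is $\widetilde M(\boldsymbol\theta)=\sum_{\boldsymbol\kappa}s_{\boldsymbol\kappa}e^{i\boldsymbol\theta\cdot\boldsymbol\kappa}$. For standard coarsening, the set of high frequencies is $T^{\rm H}=[-\frac\pi2,\frac{3\pi}2)^2\setminus[-\frac\pi2,\frac\pi2)^2$. Throughout, we write
\[
x=1-\cos\theta_1,\quad y=1-\cos\theta_2,\quad \ell=x+y,\quad d=x-y,\quad q=xy,\quad \alpha=\frac r2,\quad t=\alpha+\ell .
\]
Then $\widetilde L=2\epsilon^2h^{-2}t$, and $T^{\rm H}$ is mapped onto
\[
\D=[0,2]^2\setminus[0,1)^2 .
\]
We use the scaled symbols $m_u=2\epsilon^2h^{-2}\widetilde M_u$ and $m_v=2\epsilon^2h^{-2}\widetilde M_v$. The symbol of the Schur complement is a positive multiple of $xm_u+ym_v$.

Let $\Q_k$ be the space of real polynomials of degree at most $k$ in each of $x$ and $y$. Its elements are exactly the symbols of the stencils of radius $k$ that are even in each coordinate direction.

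\begin{definition}
A pair of radius $k$ is \emph{admissible} if $xm_u+ym_v\ne0$ on $T^{\rm H}$. It is \emph{positive} if $m_u,m_v\in\Q_k$ and both are positive on $[0,2]^2$. The smoothing factor of an admissible pair is
\[
\mu_{\rm loc}=\sup_{\boldsymbol\theta\in T^{\rm H}}\rho(\widetilde{\mathcal S}(\boldsymbol\theta)),
\]
where $\rho$ is the spectral radius. We denote by $\mu_k(r)$ its infimum over all $\omega$ and all admissible pairs of radius $k$.
\end{definition}

A positive pair is admissible and makes $\mathcal C$ symmetric positive definite.

The symbol of $\mathcal B^T$ is $\frac{2i}h(\sin\frac{\theta_1}2,\sin\frac{\theta_2}2)^T$. Hence, if $m_um_v\neq0$, the determinant of $\widetilde{\mathcal K}-\zeta\widetilde{\mathcal M}$ is a nonzero constant times
\[
(1-\zeta)^2\left[y\left(t-\frac\zeta{m_u}\right)+x\left(t-\frac\zeta{m_v}\right)\right].
\]
The eigenvalues of $\widetilde{\mathcal S}$ are therefore $1-\omega$, $1-\omega$ and $1-\omega\lambda$, where
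\begin{equation}\label{eq:lambda}
\lambda=\frac{\ell t}{y/m_u+x/m_v}=\frac{\ell t\,m_um_v}{xm_u+ym_v}.
\end{equation}
By continuity, the last expression is valid whenever its denominator is nonzero. Thus $\lambda$ is a weighted harmonic mean of $tm_u$ and $tm_v$. It is related to the arithmetic mean by
\begin{equation}\label{eq:means}
\lambda=\bar\lambda-\frac{tq\,(m_u-m_v)^2}{\ell\,(xm_u+ym_v)},\qquad \bar\lambda=\frac{t\,(ym_u+xm_v)}{\ell}.
\end{equation}

We need three classical facts; see \cite{rivlin,atap}. For $b>1$, let $\varrho(b)=b+\sqrt{b^2-1}$, so that $\frac12\varrho(b)^n\le T_n(b)\le\varrho(b)^n$. Let $\mathcal E_b\subset\mathbb C$ be the interior of the ellipse with foci $\pm1$ and semi-major axis $b$.
\begin{itemize}
\item[(C1)] A real polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_n(b)$ at $b$.
\item[(C2)] Such a polynomial is bounded by $\varrho(b)^n$ on the closure of $\mathcal E_b$.
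\item[(C3)] If $f$ is holomorphic and bounded by $1$ on $\mathcal E_b$, its $n$-th Chebyshev coefficient is at most $2\varrho(b)^{-n}$ in modulus.
\end{itemize}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $r\ge0$. For every admissible pair of radius $k$ and every $\omega$,
\begin{equation}\label{eq:lower}
\mu_{\rm loc}\ge\frac1{T_{k+1}(3+r)}.
\end{equation}
If $M_u=M_v$, then
\begin{equation}\label{eq:lower-scalar}
\mu_{\rm loc}\ge\frac1{T_{k+1}(2+r/2)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\theta_1=0$ and $\theta_2\in[\frac\pi2,\pi]$. Then $x=0$, and \eqref{eq:lambda} gives $\lambda=(\alpha+y)m_u$. So $\re(1-\omega\lambda)$ is a polynomial in $y$ of degree at most $k+1$. It is bounded by $\mu_{\rm loc}$ on $[1,2]$ and equals $1$ at $y=-\alpha$. Applying (C1) in the variable $3-2y$ gives \eqref{eq:lower}.

If $M_u=M_v$, then $\lambda=tm_u$ on $T^{\rm H}$. The average of $\re(1-\omega\lambda)$ over the two frequencies $(\frac\pi2,\pm\theta_2)$ is a polynomial in $y$ of degree at most $k+1$. It is bounded by $\mu_{\rm loc}$ on $[0,2]$ and equals $1$ at $y=-1-\alpha$. Applying (C1) in the variable $1-y$ gives \eqref{eq:lower-scalar}.
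\end{proof}

\begin{remark}\label{rem:3d}
The bound \eqref{eq:lower} uses only shear flows, and it is the optimum for the one-dimensional operator. For $k=1$ and $r=0$ it equals $1/17$, the one-dimensional Vanka smoothing factor found in \cite{greifhe}. The proof of \eqref{eq:lower-scalar} applies to any scalar relaxation $I-\omega ML$ with $M$ of radius $k$. It also applies to every block-diagonal $\mathcal C^{-1}$ in three dimensions, because the third velocity component decouples when $\theta_3=0$. Going below \eqref{eq:lower-scalar}, as we do next, is thus impossible in three dimensions.
\end{remark}

\subsection{Nine-point stencils}

Consider
\begin{equation}\label{eq:nine}
M_u=\frac{h^2}{\epsilon^2(4+r)^2(8+r)}
\begin{bmatrix}3&4+r&3\\10+r&(4+r)(8+r)&10+r\\3&4+r&3\end{bmatrix},
\end{equation}
where the rows are parallel to the direction of $u$. Let $M_v$ be the same stencil rotated by $90^\circ$. Define
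\[
\gamma_+=\frac1{(8+r)(10+r)},\qquad \gamma_-=\frac{2(64+3r)}{5(4+r)^2(8+r)},\qquad
\bar\mu(r)=\frac{\gamma_++\gamma_-}{2+\gamma_+-\gamma_-}.
\]

\begin{theorem}\label{thm:nine}
For every $r\ge0$, the pair \eqref{eq:nine} is positive. It satisfies $0<\lambda\le1+\gamma_+$ at all nonzero frequencies and $\lambda\ge1-\gamma_-$ on $T^{\rm H}$. With $\omega=2/(2+\gamma_+-\gamma_-)$, it has $\mu_{\rm loc}\le\bar\mu(r)$. Moreover,
\begin{equation}\label{eq:nine-compare}
\bar\mu(0)=\frac{17}{145},\qquad
\bar\mu(r)<\frac1{T_2(2+r/2)},\qquad \bar\mu(r)<\frac52\cdot\frac1{T_2(3+r)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=2+\alpha$, $s=\ell-2$, $\beta=q/\ell$ and $N=\tau^2(\tau+2)$. Then $m_u=n_u/N$ and $m_v=n_v/N$, where
\[
n_u=\tau(\tau+2)-(\tau+3)s+3x(y-1),\qquad n_v(x,y)=n_u(y,x).
\]
The function $n_u$ is bilinear. Its values at the corners of $[0,2]^2$ are $\tau^2+4\tau+6$, $\tau^2+2\tau-6$, $\tau^2+2\tau$ and $\tau^2$. Since $\tau\ge2$, the pair is positive and $\lambda>0$. Substitution in \eqref{eq:means} gives
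\begin{equation}\label{eq:bar}
N(\bar\lambda-1)=s\,[\tau(3\beta-1-s)+3s(\beta-1)].
\end{equation}

We first prove the upper bound. Note that $N\gamma_+=\tau^2/(4(\tau+3))$ and that the coefficient of $\beta$ in \eqref{eq:bar} is $3st$. If $s\le0$, then $\beta\ge0$ bounds \eqref{eq:bar} by $-\tau s-(\tau+3)s^2\le N\gamma_+$. If $0\le s\le2$, then $\beta\le\ell/4$ bounds it by $s(2-s)(\tau-3s)/4$. This is also at most $N\gamma_+$, because
\[
\tau^2-s(2-s)(\tau-3s)(\tau+3)=\left(\tau(1-s)-\tfrac32s(2-s)\right)^2+\tfrac94s^2(4-s^2)\ge0 .
\]
Hence $\lambda\le\bar\lambda\le1+\gamma_+$.

For the lower bound, we use \eqref{eq:means} and \eqref{eq:bar} to write $N(1-\lambda)=J_0+\alpha J_1+K$, where
\[
J_0=s(2+5s-3q),\qquad J_1=s(1+s-3\beta),\qquad K=\frac{9tqd^2}{\ell\,\Sigma},
\]
\[
\Sigma=xn_u+yn_v=\Sigma_0+\alpha\ell(8-\ell+\alpha),\qquad \Sigma_0=18\ell-8\ell^2+3q(\ell+2).
\]
Since $N\gamma_-=\frac{16}5+\frac3{10}\alpha$, it suffices to show that $J_1\le\frac3{10}$ and $J_0+K\le\frac{16}5$ on $\D$. There are two cases.

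\begin{enumerate}
\item Let $1\le\ell\le2$, and put $\xi=\ell-1$ and $\eta=1-\xi$. Here $(1-x)(1-y)\le0$, that is, $q\le\xi$. It follows that
\[
J_0\le(1-\xi)(3-2\xi),\qquad J_1\le\frac{\eta(1-\eta^2)}{2-\eta}\le\frac3{10}.
\]
The last step uses $10\eta^3+3+3\ge3\sqrt[3]{90}\,\eta\ge13\eta$. Next, $d^2=\ell^2-4q$ gives $qd^2/\ell^2\le\min\{\xi,\frac14\}$. Also,
\[
\frac{t\ell}{\Sigma}\le\frac{\ell+\alpha}{18-8\ell+6\alpha}\le\max\left\{\frac{1+\xi}{10-8\xi},\frac16\right\}.
\]
This maximum is $\frac16$ for $\xi\le\frac14$ and is at most $\xi$ for $\frac14\le\xi\le1$. In both ranges $K\le\frac94\xi$. Thus $J_0+K\le3-\frac{11}4\xi+2\xi^2\le3$.

\item Let $2\le\ell\le4$. From $(2-x)(2-y)\ge0$ we have $q\ge2s$, so
\[
J_1\le\frac{s(1-s)(2-s)}{2+s}\le\frac14 .
\]
From $q\le\ell^2/4$ we have $\Sigma_0-\ell^2(8-\ell)\le\frac\ell4(7\ell^2-58\ell+72)<0$. Hence $\Sigma\ge t\Sigma_0/\ell$, which means that $K$ is largest when $\alpha=0$. We may therefore set $\alpha=0$. Then $N=16$, and $J_0+K\le\frac{16}5$ is equivalent to $\lambda\ge\frac45$, or
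\[
\Phi:=5\ell^2n_un_v-64\Sigma_0\ge0,\qquad n_un_v=(18-5\ell)(18-8\ell)+39(3-\ell)q+9q^2 .
\]
For fixed $\ell$ and $q\ge2\ell-4$,
\[
\partial_q\Phi\ge15\ell^2(15-\ell)-192(\ell+2)\ge390\ell-192(\ell+2)>0.
\]
At $q=2\ell-4$, with $\xi=\ell-\frac52\in[-\frac12,\frac32]$,
\[
\Phi=\tfrac{23}8-12\xi+\xi^2(203-40\xi-10\xi^2)\ge\tfrac{23}8-12\xi+120\xi^2>0 .
\]
\end{enumerate}

On $T^{\rm H}$, all three eigenvalues $1,1,\lambda$ thus lie in $[1-\gamma_-,1+\gamma_+]$, which gives $\mu_{\rm loc}\le\bar\mu(r)$. At $r=0$ we have $\gamma_+=\frac1{80}$ and $\gamma_-=\frac15$, so $\bar\mu(0)=\frac{17}{145}$.

Finally, $N\gamma_+\le\frac\tau4-\frac3{10}$ and $N\gamma_-=\frac{3\tau+26}{10}\le\frac45(\tau+2)$. Therefore
\[
\bar\mu(r)\le\frac{11\tau+46}{(\tau+2)(40\tau^2-16)}\le\frac{17}{40\tau^2-16}<\frac1{2\tau^2-1}=\frac1{T_2(2+r/2)}.
\]
Since $T_2(3+r)=8\tau^2-8\tau+1$, the first of these bounds reduces the last claim of \eqref{eq:nine-compare} to $\tau(12\tau^2-80\tau+317)>126$. This holds because the quadratic factor exceeds $183$.
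\end{proof}

\begin{remark}
On its own, \eqref{eq:nine} is a poor smoother. For $r=0$, the product $\widetilde M_u\widetilde L$ equals $1$ at $(0,\pi)$ and $\frac14$ at $(\pi,0)$. Its scalar smoothing factor is therefore at least $3/5$, that of damped Jacobi. Within BSR the small value is harmless, since a divergence-free mode of frequency $(\pi,0)$ has no $u$ component.
\end{remark}

In the Stokes limit, little room is left among pairs with the same symmetry.

\begin{proposition}\label{prop:nine}
Let $r=0$. Every positive pair of radius $1$ with $m_v(x,y)=m_u(y,x)$ has $\mu_{\rm loc}\ge963/9433>0.102$ for every $\omega$.
\end{proposition}

\begin{proof}
We may assume $\mu=\mu_{\rm loc}<1$, so that $\omega>0$. Let $m=\omega m_u$. Evaluating \eqref{eq:lambda} at $(0,1)$, $(0,2)$ and $(1,1)$ gives
\[
m(0,1)\ge1-\mu,\qquad 2m(0,2)\le1+\mu,\qquad 2m(1,1)\le1+\mu.
\]
At $(x,y)=(2,\frac34)$ we use the Cauchy-Schwarz inequality $(2y+x)^2\le(y/m_u+x/m_v)(4ym_u+xm_v)$. Together with $\omega\lambda\ge1-\mu$ and the bilinearity of $m$, it yields
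\begin{align*}
\tfrac{196}{121}(1-\mu)&\le3m(2,\tfrac34)+2m(\tfrac34,2)\\
&=\tfrac{15}2m(1,1)-\tfrac{15}4m(0,1)+\tfrac54m(0,2)\le\tfrac58+\tfrac{65}8\mu .
\end{align*}
Solving for $\mu$ completes the proof.
\end{proof}

\subsection{Sharpness of the lower bound}

We now turn to large radii. We write $\|\cdot\|$ and $\dist$ for the maximum norm and the distance on $\D$. Let
\[
z_1=3-2\ell+q,\qquad z_2=3-2\ell+\tfrac32q,\qquad z=\tfrac12(z_1+z_2),
\]
\[
a=3+r,\qquad R=\varrho(a),\qquad P=a-z=2t-\tfrac54q .
\]
The functions $z_1,z_2$ are bilinear in $(x,y)$, and $\D$ is a union of two rectangles. Checking corners shows that $z_1,z_2\in[-1,1]$ on $\D$ and $z_1,z_2\in[-1,3]$ on $[0,2]^2$. The map $(\ell,q)\mapsto(z_1,z_2)$ is an affine bijection of $\mathbb C^2$. We set
\[
\Omega_b=\{(x,y)\in\mathbb C^2:\ (z_1,z_2)\in\mathcal E_b\times\mathcal E_b\}.
\]

\begin{lemma}\label{lem:expand}
Let $f$ be holomorphic on $\Omega_b$ and real on $\D$, and let $1<R_1<\varrho(b)$. Then $f=\sum_{n\ge0}f_n$ on $\D$, with $f_n\in\Q_n$ and $\|f_n\|\le CR_1^{-n}$. One constant $C$ serves for any locally uniformly bounded family of such functions.
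\end{lemma}

\begin{proof}
Write $f=f_{\rm s}+d\,f_{\rm a}$, where $f_{\rm s}$ and $f_{\rm a}$ are holomorphic and symmetric in $(x,y)$. These are holomorphic functions of the elementary symmetric polynomials $\ell,q$, and hence of $(z_1,z_2)\in\mathcal E_b\times\mathcal E_b$. By the maximum principle, locally uniform bounds on $f$ give such bounds on both parts. Expand the parts in the products $T_{n_1}(z_1)T_{n_2}(z_2)\in\Q_{n_1+n_2}$, which are bounded by $1$ on $\D$. Apply (C3) in each variable on an ellipse $\mathcal E_{b'}$ with $R_1<\varrho(b')<\varrho(b)$. The claim follows on collecting terms by degree and taking real parts.
\end{proof}

With a common symbol, $\lambda=1$ forces $m_u=m_v=1/t$, which is singular on the whole complex line $t=0$. The next lemma gives another solution of $\lambda=1$, whose poles lie on the curve $z=a$ instead.

\begin{lemma}\label{lem:exact}
Let $r>0$. There exist $b>a$ and a holomorphic function $G$ on $\Omega_b$ such that
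\[
m_u^*=\frac{2+xG}{P},\qquad m_v^*(x,y)=m_u^*(y,x)
\]
are positive on $[0,2]^2$ and satisfy $y/m_u^*+x/m_v^*=\ell t$ there.
\end{lemma}

\begin{proof}
Let $b=a+\gamma$ with $\gamma>0$. We cover $\mathcal E_b\times\mathcal E_b$ by its two convex open subsets
\[
\G_1=\{\re P<\gamma\},\qquad \G_2=\{\re P>0\}.
\]
On $\G_1$ both $\re z_1$ and $\re z_2$ exceed $a-3\gamma$. So, as $\gamma\to0$, the set $\G_1$ shrinks to the point $z_1=z_2=a$, where $\ell=-\alpha$ and $q=0$. Fix $\gamma$ so small that, on $\G_1$, we have $\ell\ne0$, the root $\kappa=\sqrt{\ell^2-4q}$ is holomorphic and close to $\alpha$, and $Z=(\ell-\kappa)/2$ is close to $-\alpha$. With principal logarithms, define the holomorphic functions
\begin{align}
\psi_1&=\frac{\log Z^2-\log(\frac45P)}{\kappa}&&\text{on }\G_1\cap\G_2,\nonumber\\
\psi_2&=-\ell\int_0^1\frac{2\,{\rm d}s}{\frac{16}5P+\alpha^2(1-s^2)}&&\text{on }\G_2.\label{eq:psi}
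\end{align}
On the line $t=0$ we have $\ell=-\alpha$, $\frac45P=-xy$ and $\frac{16}5P+\alpha^2=d^2$. Hence, at points of this line over $\G_2$,
\begin{equation}\label{eq:interp}
e^{d\psi_2}=\exp\int_{-1}^1\frac{\alpha\,{\rm d}s}{d+\alpha s}=\frac{d+\alpha}{d-\alpha}=-\frac yx .
\end{equation}

Consider real points of the line with $x>y$ and with $q<0$ small. There $\kappa=d$ and $Z=y$, so $e^{d\psi_1}=-y/x$ as well. Both $\psi_1$ and $\psi_2$ are real at these points, so they are equal. By the identity theorem, they agree on the convex set $\{t=0\}\cap\G_1\cap\G_2$. Thus $(\psi_1-\psi_2)/(\ell t)$ is holomorphic on $\G_1\cap\G_2$.

The first Cousin problem is solvable on every convex domain in $\mathbb C^2$ \cite[Theorem 5.5.1]{hormander}. That is, there are holomorphic functions $f_j$ on $\G_j$ with
\[
\psi_1+\ell tf_1=\psi_2+\ell tf_2\qquad\text{on }\G_1\cap\G_2 .
\]
After averaging $f_j$ with $\overline{f_j(\bar z_1,\bar z_2)}$, we may assume that it is real at real points. Over $\G_1$, the quotient $d/\kappa$ is locally constant and equals $\pm1$. The two formulas
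\[
w=\left(\frac{5Z^2}{4P}\right)^{d/\kappa}e^{d\ell tf_1}\ \text{ over }\G_1,\qquad w=e^{d(\psi_2+\ell tf_2)}\ \text{ over }\G_2
\]
therefore define one meromorphic function on $\Omega_b$, and $Pw$ is holomorphic.

On $\ell=0$ we have $w=1$. On $t=0$ we have $w=-y/x$ wherever $P\ne0$. Over $\G_2$ this is \eqref{eq:interp}. Over $\G_1$ it holds because $Z=y$ when $d=\kappa$ and $Z=x$ when $d=-\kappa$. So $P(y+xw)$ vanishes on both of these disjoint lines, and
\[
F=\frac{P(y+xw)}{\ell t}
\]
is holomorphic on $\Omega_b$. On $x=0$ we have $F=P/t=2$, so $F=2+xG$ with $G$ holomorphic.

The square $[0,2]^2$ lies over $\G_2$, since $P\ge r$ on it. There $w>0$ and $w(y,x)=1/w(x,y)$. Away from the origin we obtain
\begin{equation}\label{eq:exact}
m_u^*=\frac{y+xw}{\ell t}>0,\qquad m_v^*=\frac{m_u^*}{w}>0,\qquad \frac y{m_u^*}+\frac x{m_v^*}=\ell t .
\end{equation}
At the origin, $m_u^*=m_v^*=2/r>0$.
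\end{proof}

These two lemmas lead to the right exponential rate. To obtain the right constant, we show that errors which vanish on the axes $q=0$ can be removed without enlarging the stencil.

\begin{lemma}\label{lem:degree}
Let $\phi$ be continuous and real on $\D$, and let $j$ be a fixed integer. Then
\[
\dist\bigl(q\,\phi\,T_n(z),\Q_{n-j}\bigr)\to0\qquad(n\to\infty).
\]
\end{lemma}

\begin{proof}
By the Weierstrass theorem, we may assume that $\phi$ is a polynomial. After increasing $j$, we may then assume that $\phi=1$ and $j\ge0$. Substitute $z_1=\cos(\xi+\eta)$ and $z_2=\cos(\xi-\eta)$. Since $q=2(z_2-z_1)$,
\[
f:=qT_n(z)=4\sin\xi\sin\eta\;T_n(\cos\xi\cos\eta).
\]
Expand $f$ in the products $T_{n_1}(z_1)T_{n_2}(z_2)$ with $n_1+n_2\le n+1$. Each product is a combination of exponentials $e^{i(\nu_1\xi+\nu_2\eta)}$ with $\max\{|\nu_1|,|\nu_2|\}=n_1+n_2$. The terms with $n_1+n_2>n-j$ therefore sum to $(\Pi_1+\Pi_2-\Pi_2\Pi_1)f$. Here $\Pi_1$ keeps the frequencies with $n-j<|\nu_1|\le n+1$, and $\Pi_2$ does the same for $\nu_2$. Both projections have norm at most $2j+2$ in the maximum norm. By symmetry, it suffices to show that $\Pi_1f\to0$ uniformly.

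Let $c=\arsinh1$, let $\eta$ be real, and let $\operatorname{Im}\xi=\pm c$. Then $\cos\xi\cos\eta$ lies on the ellipse with semi-axes $\sqrt2|\cos\eta|$ and $|\cos\eta|$. For $\cos\eta\neq0$, this ellipse is contained in the closure of $\mathcal E_b$ with $b=\sqrt{1+\cos^2\eta}$. By (C2) and continuity,
\[
|T_n(\cos\xi\cos\eta)|\le\exp(n\arsinh|\cos\eta|)\le\exp\left(nc-\tfrac n3\sin^2\eta\right).
\]
We shift the contour in the integrals defining the Fourier coefficients of $f$ with respect to $\xi$. Each coefficient kept by $\Pi_1$ is then at most $C|\sin\eta|\exp(-\frac n3\sin^2\eta)=O(n^{-1/2})$, where $C$ depends only on $j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $r\ge0$. For all sufficiently large $k$, there is a positive pair of radius $k$ such that $0<\lambda<2$ at all nonzero frequencies and, with $\omega=1$,
\[
\mu_{\rm loc}=\frac{1+o(1)}{T_{k+1}(3+r)}\qquad(k\to\infty).
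\]
In particular, $\mu_k(r)\,T_{k+1}(3+r)\to1$. For $r=0$ the pair is explicit, and the term $o(1)$ is $O(0.7^k)$.
\end{theorem}

\begin{proof}
With $\omega=1$ we have $\mu_{\rm loc}=\|1-\lambda\|$. By Theorem \ref{thm:lower}, we only need to bound this from above.

\medskip
\noindent{\bf The case $r>0$.} Take $m_u^*$, $m_v^*$ and $G$ from Lemma \ref{lem:exact}. By Lemma \ref{lem:expand}, $G=\sum_{n\ge0}G_n$ with $G_n\in\Q_n$ and $\|G_n\|\le CR_1^{-n}$ for some $R_1>R$. Put $E_n=T_n(z)/T_n(a)$ for $n\ge1$ and $E_n=1$ for $n\le0$. Then $\|E_n\|\le2R^{-n}$ for all $n$, and $(1-E_n)/P\in\Q_{n-1}$ for $n\geq1$. Hence
\[
\hat m_u=\frac1P\Bigl(2(1-E_{k+1})+x\sum_{n=0}^{k-1}G_n\,(1-E_{k-n})\Bigr)\in\Q_k .
\]
Its error is
\[
m_u^*-\hat m_u=\frac1P\Bigl(2E_{k+1}+x\sum_{n\ge0}G_nE_{k-n}\Bigr)=O(R^{-k})\quad\text{on }\D .
\]
We take $m_u=\hat m_u+\chi$ and $m_v=\hat m_u(y,x)+\chi$. The correction $\chi\in\Q_k$, of size $O(R^{-k})$, is chosen below.

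Let $W_u=1/(\ell t\,(m_u^*)^2)$, $W_v=1/(\ell t\,(m_v^*)^2)$ and $W=yW_u+xW_v$. These functions are positive and real analytic on $\D$. Linearizing \eqref{eq:lambda} at $(m_u^*,m_v^*)$ gives
\begin{align*}
1-\lambda&=yW_u(m_u^*-m_u)+xW_v(m_v^*-m_v)+O(R^{-2k})\\
&=\frac{2W}PE_{k+1}+\frac qP\sum_{n\ge0}\bigl(W_uG_n(x,y)+W_vG_n(y,x)\bigr)E_{k-n}-W\chi+O(R^{-2k}).
\end{align*}
On $x=0$ we have $m_u^*=1/t$, so $W=t=P/2$. The same holds on $y=0$. Therefore $2W/P-1$ is $q$ times a continuous function on $\D$, and
\begin{equation}\label{eq:error}
1-\lambda=E_{k+1}+W\Bigl(\sum_{n\ge-1}q\,\phi_nE_{k-n}-\chi\Bigr)+O(R^{-2k}).
\end{equation}
Here the $\phi_n$ are continuous, do not depend on $k$, and satisfy $\|\phi_n\|\le CR_1^{-n}$.

For each $n$, the quantity $R^k\dist(q\phi_nE_{k-n},\Q_k)$ tends to zero by Lemma \ref{lem:degree}. It is also bounded by the summable sequence $C(R/R_1)^n$. By dominated convergence, we can choose $\chi$ so that the bracket in \eqref{eq:error} is $o(R^{-k})$. This $\chi$ is $O(R^{-k})$, as required. We conclude that
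\[
\|1-\lambda\|\le\frac1{T_{k+1}(a)}+o(R^{-k}).
\]

It remains to treat the low frequencies. Write $m_u^{(k)}$ for the symbol just constructed, so that $\|m_u^{(k+1)}-m_u^{(k)}\|=O(R^{-k})$. Fix $3<b'<a$. For each $x\in[0,2]$, the segment $1\le y\le2$ lies in $\D$. By (C2), the differences are $O((\varrho(b')/R)^k)$ for $3-2y\in\mathcal E_{b'}$, uniformly in $x$. So $m_u^{(k)}$ converges uniformly there, and its limit is holomorphic in $y$. The limit equals the real analytic function $m_u^*$ for $y\in[1,2]$, and hence for $y\in[0,2]$. The same argument applies to $m_v^{(k)}$. Thus the pair is positive for large $k$, and $\lambda\to1$ uniformly over the nonzero frequencies.

\medskip
\noindent{\bf The case $r=0$.} Now $t=\ell$ and $R=3+2\sqrt2$. Let $E=T_{k+1}(z_1)/T_{k+1}(3)$. Since $3-z_1=2\ell-q$, the Chebyshev expansion of the divided difference of $T_{k+1}$ gives
\[
1-E=(2\ell-q)\sum_{j=0}^kc_jT_j(z_1),\qquad c_j=\frac{2U_{k-j}(3)}{T_{k+1}(3)}\le CR^{-j},
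\]
with $c_0$ halved. Here $U_n$ is the Chebyshev polynomial of the second kind.

Let $\sigma_n=T_n(\frac{5-2\ell}3)/T_n(\frac53)$. It equals $1$ at $\ell=0$ and satisfies $\|\sigma_n\|\le2\cdot3^{-n}$. For $j<k$, define elements of $\Q_k$ by
\[
X_j=T_j(z_1)\Bigl(2-q\,\frac{1-\sigma_{k-1-j}}\ell-\frac x2\,\sigma_{k-1-j}\Bigr),\qquad Y_j(x,y)=X_j(y,x).
\]
They satisfy $yX_j+xY_j=(2\ell-q)T_j(z_1)$. For $j=k$, let $X_k=2T_k(z_1)-xH_1$ and $Y_k=2T_k(z_1)-yH_2$, where
\[
H_1=T_k(z_1)-(2-y)^kT_k(1-x),\qquad H_2=T_k(1-x)\bigl((2-y)^k-2^{1-k}T_k(1-y)\bigr).
\]
Because $z_1=(2-y)(1-x)+1-y$, the polynomial $H_1$ has degree less than $k$ in $x$. Also, $H_2$ has degree less than $k$ in $y$. So $X_k,Y_k\in\Q_k$, and
\[
yX_k+xY_k=(2\ell-q)T_k(z_1)+2^{1-k}q\,T_k(1-x)T_k(1-y).
\]
We take $m_u=\sum_{j=0}^kc_jX_j$ and $m_v=\sum_{j=0}^kc_jY_j$. On the whole square $[0,2]^2$,
\begin{align}
\bar\lambda&=ym_u+xm_v=1-E+O\bigl(\ell\,(2R)^{-k}\bigr),\label{eq:s1}\\
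|m_u-m_v|&\le C\ell\Bigl(\sum_{j<k}R^{-j}|T_j(z_1)\sigma_{k-1-j}|+R^{-k}|T_k(z_1)|+(2/R)^k\Bigr).\label{eq:s2}
\end{align}

We first check positivity. Since $T_n(s)/s^n$ is nondecreasing for $s\ge1$, we have
\[
|T_n(s)|\le\bigl(\max\{1,s\}/b\bigr)^nT_n(b)\qquad(-1\le s\le b).
\]
On the square, $0\le\ell\le4$ and $-1\le z_1\le3-\ell$. It follows that $|T_n(z_1)|\le e^{-n\ell/8}T_n(3)$ and $|\sigma_n|\le e^{-n\ell/8}$. For large $k$, \eqref{eq:s1} and \eqref{eq:s2} then give, with a constant $c>0$,
\[
\bar\lambda\ge c\min\{k\ell,1\},\qquad \ell\,|m_u-m_v|\le Ck\ell^2e^{-k\ell/8}\le\frac{C'}k\min\{k\ell,1\}.
\]
Now $\ell m_u=\bar\lambda+x(m_u-m_v)$ and $\ell m_v=\bar\lambda-y(m_u-m_v)$. So for large $k$ both symbols are at least $c/8$ on the square. By \eqref{eq:means} and \eqref{eq:s1}, we also have $0<\lambda\le\bar\lambda\le1+o(1)$ away from the origin.

On $\D$, the bound \eqref{eq:s2} is $O((2/R)^k)$, because $\frac13<2/R$. Then \eqref{eq:means} and \eqref{eq:s1} give
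\[
\|1-\lambda\|\le\frac1{T_{k+1}(3)}+O\bigl((2/R)^{2k}\bigr)=\frac{1+O((4/R)^k)}{T_{k+1}(3)} .
\]
Since $4/R<0.7$, the proof is complete.
\end{proof}

We have not shown that the term $o(1)$ in Theorem \ref{thm:main} is uniform in $r$. We can, however, determine the exponential rate in the worst case over all meshsizes and physical parameters.

\begin{theorem}\label{thm:robust}
Over admissible pairs,
\[
\lim_{k\to\infty}\Bigl(\sup_{r\ge0}\mu_k(r)\Bigr)^{1/k}=3-2\sqrt2\approx0.172 .
\]
Under the restriction $M_u=M_v$, the corresponding lower limit is at least $2-\sqrt3\approx0.268$.
\end{theorem}

\begin{proof}
Both lower bounds follow from Theorem \ref{thm:lower} with $r=0$. Fix $1<R_1<3+2\sqrt2$. We show that $\mu_k(r)\le CR_1^{-k}$ for all large $k$, uniformly in $r$. Theorem \ref{thm:main} covers $r=0$. For $r\ge4$, the Chebyshev smoother
\[
m_u=m_v=\frac1t\left(1-\frac{T_{k+1}((5-2\ell)/3)}{T_{k+1}((5+r)/3)}\right)
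\]
gives $\mu_{\rm loc}\le1/T_{k+1}(3)$.

For $0<r\le4$, define $m_u^*$ and $m_v^*$ by \eqref{eq:exact} with $w=e^{d\psi_2}$. On $\Omega_3$ we have $\re P\ge3-\re z>0$. So \eqref{eq:psi} shows that $w^{\pm1}$ is holomorphic on $\Omega_3$ and bounded on compact subsets, uniformly in $r$. The numerator $y+xw$ vanishes on $\ell=0$ and, by \eqref{eq:interp}, on $t=0$. Hence $m_u^*$ and $m_v^*$ are holomorphic on $\Omega_3$.

These functions are also bounded on compact subsets, uniformly in $r$. To see this, apply the maximum principle in $x$ on a small circle whose radius is chosen to keep a fixed distance from the two zeros of $\ell t$. On $\D$, both functions are at least $\min\{w,1/w\}/t$, which is bounded below uniformly in $r$. By Lemma \ref{lem:expand}, they can be approximated from $\Q_k$ with error $CR_1^{-k}$. For large $k$ the resulting pair is admissible, and \eqref{eq:lambda} gives $\|1-\lambda\|\le C'R_1^{-k}$.
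\end{proof}

\section{Numerical comparison}\label{sec:num}

Table \ref{tab:LFA} evaluates the closed-form expressions for radius $1$; it contains no measured convergence factors. For $h=1/64$, the values $r=1/16$, $1$ and $16$ correspond to $\epsilon=2^{-4}$, $2^{-6}$ and $2^{-8}$, which are among the test cases of \cite{he}.

\begin{table}[ht]
\centering
\caption{LFA smoothing factors and bounds for exact BSR with nine-point stencils, rounded to four decimals.}\label{tab:LFA}
\medskip
\begin{tabular}{lcccc}
\hline
&$r=0$&$r=1/16$&$r=1$&$r=16$\\ \hline
V-BSR, optimal value \eqref{eq:vbsr}&0.2800&0.2764&0.2329&0.0690\\
Any common stencil, lower bound \eqref{eq:lower-scalar}&0.1429&0.1379&0.0870&0.0050\\
The pair \eqref{eq:nine}, upper bound $\bar\mu(r)$&0.1172&0.1128&0.0683&0.0031\\
Any admissible pair, lower bound \eqref{eq:lower}&0.0588&0.0563&0.0323&0.0014\\ \hline
\end{tabular}
\end{table}

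In each column, the new pair reduces the smoothing factor of V-BSR by more than half, with the same sparsity in $\mathcal C^{-1}$ and in the Schur complement. The gain grows toward the Darcy regime: \eqref{eq:vbsr} decays like $1/r$, whereas $\bar\mu(r)$ and the lower bounds decay like $1/r^2$.

\section{Conclusions}\label{sec:con}

For the two-dimensional MAC discretization of the Stokes-Darcy Brinkman equations, exact Braess-Sarazin relaxation with block-diagonal stencils of radius $k$ has a best smoothing factor asymptotic to $1/T_{k+1}(3+r)$ for each fixed $r$. Shear flows alone determine this limit. Reaching it requires different stencils for the two velocity components. Even with nine points, this freedom gives a smaller smoothing factor than any common stencil, for every value of the physical parameter.

We have not determined the exact optimum for fixed $k$. For positive nine-point pairs that are mirror images of each other, it lies between $0.102$ and $0.118$ at $r=0$. Our results concern the smoothing factor, which presupposes an ideal coarse-grid correction. How much of the gain is kept in a multigrid cycle depends on the grid transfers and on the accuracy of the Schur complement solve, and we leave that question open.

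\begin{thebibliography}{99}

\bibitem{bolten} M.~Bolten, T.~K. Huckle and C.~D. Kravvaritis, \emph{Sparse matrix approximations for multigrid methods}, Linear Algebra Appl., 502 (2016), pp.~58--76.

\bibitem{bos} L.~Bos and N.~Levenberg, \emph{Bernstein-Walsh theory associated to convex bodies and applications to multivariate approximation theory}, Comput. Methods Funct. Theory, 18 (2018), pp.~361--388.

\bibitem{braess} D.~Braess and R.~Sarazin, \emph{An efficient smoother for the Stokes problem}, Appl. Numer. Math., 23 (1997), pp.~3--19.

\bibitem{gaspar} F.~J. Gaspar, Y.~Notay, C.~W. Oosterlee and C.~Rodrigo, \emph{A simple and efficient segregated smoother for the discrete Stokes equations}, SIAM J. Sci. Comput., 36 (2014), pp.~A1187--A1206.

\bibitem{greifhe} C.~Greif and Y.~He, \emph{A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, arXiv:2111.03190, 2021.

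\bibitem{hemass} Y.~He, \emph{Novel mass-based multigrid relaxation schemes for the Stokes equations}, arXiv:2111.04922, 2021.

\bibitem{he} Y.~He, \emph{A Vanka-based parameter-robust multigrid relaxation for the Stokes-Darcy Brinkman problems}, arXiv:2204.01237, 2022.

\bibitem{heliuwang} Y.~He, J.~Liu and X.-S. Wang, \emph{Optimized sparse approximate inverse smoothers for solving Laplacian linear systems}, arXiv:2206.05543, 2022.

\bibitem{hemac} Y.~He and S.~P. MacLachlan, \emph{Local Fourier analysis of block-structured multigrid relaxation schemes for the Stokes equations}, Numer. Linear Algebra Appl., 25 (2018), e2147.

\bibitem{hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{keller} C.~Keller, N.~I.~M. Gould and A.~J. Wathen, \emph{Constraint preconditioning for indefinite linear systems}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1300--1317.

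\bibitem{rivlin} T.~J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.

\bibitem{tangwan} W.-P. Tang and W.~L. Wan, \emph{Sparse approximate inverse smoother for multigrid}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1236--1252.

\bibitem{atap} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\bibitem{trefethen} L.~N. Trefethen, \emph{Multivariate polynomial approximation in the hypercube}, Proc. Amer. Math. Soc., 145 (2017), pp.~4837--4844.

\bibitem{vanka} S.~P. Vanka, \emph{Block-implicit multigrid solution of Navier-Stokes equations in primitive variables}, J. Comput. Phys., 65 (1986), pp.~138--158.

\end{thebibliography}

\end{document}
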